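# Optimal generalization bounds for mixing processes via randomly delayed online-to-PAC conversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case generalization error of learning algorithms trained on a stationary process that satisfies the one-sided mixing condition of Abélès, Clerico and Neu, with coefficients $\phi_1,\phi_2,\dots$. Their reduction to online learning with delay $d$ pays a bias $\phi_d$ and divides the sample size by $d$. By letting the delay be random, we replace the factor $d$ with $1+\phi_1+\dots+\phi_{d-1}$, up to a constant. This removes the logarithmic loss under geometric mixing. For $\phi_d\asymp d^{-r}$, it improves the rate $n^{-r/(1+2r)}$ to $n^{-1/2}$ when $r>1$ and to $n^{-r/(1+r)}$ when $r<1$. We prove a lower bound that matches up to a universal constant for every sequence of coefficients. We also determine the optimal rates under the two-sided version of the condition, which can be polynomially faster.

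## 1 Introduction

A learning algorithm is useful only if its performance on the training sample says something about its performance on new data. PAC-Bayesian bounds (McAllester, 1998; Catoni, 2007) control the gap between the two through the relative entropy between the algorithm's output and a prior. For $n$ independent observations the gap is at most of order $\sqrt{K/n}$, where $K$ is this relative entropy plus a confidence term. Lugosi and Neu (2023) showed that such bounds follow from regret bounds in an auxiliary online game.

For dependent observations, the standard tool is the blocking method of Yu (1994), which splits the sample into subsequences of distant points. Ralaivola et al. (2010) used such splittings to prove PAC-Bayesian bounds. Abélès, Clerico and Neu (2025) incorporated blocking into the online game by delaying the learner's feedback. They assume only a one-sided bound $\phi_d$ on the bias of the loss given the data up to $d$ steps earlier, and obtain a gap of order

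$$\inf_{d\ge1}\Big\{\phi_d+\sqrt{dK/n}\Big\}.$$

We know of no better rate under their assumption. Faster rates are available under stronger conditions, such as two-sided bounds on conditional expectations (Rio, 2000; Peligrad et al., 2007), coupling conditions (Alquier and Wintenberger, 2012), or regeneration (Banerjee and Alquier, 2026).

In this paper we show that the optimal rate under the one-sided assumption is

$$\inf_{d\ge1}\Big\{\phi_d+\sqrt{(1+\phi_1+\dots+\phi_{d-1})K/n}\Big\}.$$

The upper bound rests on two observations. First, exponential weights run without any delay is already a mixture of delayed strategies, with a geometrically distributed delay. Second, sums of mixing variables obey the exponential moment bound of independent ones, once the mean is raised by a geometrically weighted average of the coefficients. The lower bound comes from a renewal process.

Section 2 describes the setting. Section 3 proves a conversion theorem that contains the main theorem of Abélès et al. (2025). Section 4 derives the optimal bounds, and Section 5 treats the two-sided condition. Section 6 compares the results with the closest earlier work.

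**Notation.** We write $\Delta_{\mathcal W}$ for the distributions on $\mathcal W$, $\langle P,f\rangle=\mathbb E_{W\sim P}[f(W)]$, and $\mathcal D_{\rm KL}$ for the relative entropy. For $\eta>0$, $G_\eta$ is a geometric variable on $\{1,2,\dots\}$ with $\mathbb P(G_\eta>k)=e^{-\eta k}$. The minimum of $a$ and $b$ is $a\wedge b$.

## 2 Preliminaries

The sample $S_n=(Z_1,\dots,Z_n)$ comes from a stationary process. We let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$, which is trivial for $t\le0$. The loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$ is measurable. The test error, the training error and their gap are

$$\mathcal L(w)=\mathbb E[\ell(w,Z_1)],\qquad \widehat{\mathcal L}(w)=\frac1n\sum_{t=1}^n\ell(w,Z_t),\qquad g(w)=\mathcal L(w)-\widehat{\mathcal L}(w).$$

An algorithm $\mathcal A$ maps $S_n$ to a distribution $P^*=P_{W_n|S_n}\in\Delta_{\mathcal W}$. Its generalization error is $\mathrm{Gen}(\mathcal A,S_n)=\langle P^*,g\rangle$. Conditional expectations are taken under regular conditional distributions.

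**Assumption 1** (Abélès et al., 2025). There is a non-increasing sequence $(\phi_k)_{k\ge1}$ in $[0,1]$ such that, almost surely, for all $w$ and all $t,k\ge1$,

$$\mathbb E[\mathcal L(w)-\ell(w,Z_t)\mid\mathcal F_{t-k}]\le\phi_k .$$

Requiring $\phi_k\le1$ costs nothing, because the loss is bounded by one. We set $\phi_0=1$ and define

$$T_d=\sum_{k=1}^{d-1}(\phi_k-\phi_d),\qquad V_d=\sum_{k=0}^{d-1}\phi_k .$$

Then $1+T_d\le V_d\le d$, and $V_d=o(d)$ whenever $\phi_k\to0$. Since $\mathbb P(G_\eta=k)\le\eta$ for every $k$, we have

$$\mathbb E\big[(\phi_{G_\eta}-\phi_d)_+\big]\le\eta T_d,\qquad\text{and hence}\qquad \bar\phi(\eta):=\mathbb E[\phi_{G_\eta}]\le\phi_d+\eta T_d. \tag{1}$$

## 3 Proving generalization bounds via random delays

We first recall the existing reduction and then extend it.

### 3.1 Online-to-PAC conversions with a fixed delay

In round $t$ of the generalization game of Lugosi and Neu (2023), an online learner chooses an $\mathcal F_{t-1}$-measurable $P_t\in\Delta_{\mathcal W}$. It pays $\langle P_t,c_t\rangle$, where $c_t(w)=\ell(w,Z_t)-\mathcal L(w)$. Its regret is $\mathrm{Regret}_n(P^*)=\sum_{t\le n}\langle P_t-P^*,c_t\rangle$. Directly from the definitions,

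$$\mathrm{Gen}(\mathcal A,S_n)=\frac{\mathrm{Regret}_n(P^*)}{n}+M_n,\qquad M_n=-\frac1n\sum_{t=1}^n\langle P_t,c_t\rangle. \tag{2}$$

**Theorem 1** (Abélès et al., 2025). *Suppose that Assumption 1 holds and that each $P_t$ is $\mathcal F_{t-d}$-measurable. With probability at least $1-\delta$, for all $\mathcal A$,*

$$\mathrm{Gen}(\mathcal A,S_n)\le\frac{\mathrm{Regret}_n(P^*)}{n}+\phi_d+\sqrt{\frac{2d\log(1/\delta)}{n}}.$$

The delay is paid for twice here. It appears in the last term, and it also raises the worst-case regret by a factor $\sqrt d$. We reduce the first cost in Section 3.2 and the second in Section 4.1.

### 3.2 Online-to-PAC conversions with a random delay

**Definition 2** (Random delay). Let $D$ be a random variable on $\{1,2,\dots\}$. An online learner *has delay $D$* if, for every $t$,

$$P_t=\sum_{k\ge1}\mathbb P(D=k)\,Q_{t,k},$$

where each $Q_{t,k}\in\Delta_{\mathcal W}$ is $\mathcal F_{t-k}$-measurable.

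Only the law of $D$ matters. The learner may use all past data, provided that its predictions admit this representation.

**Lemma 3.** *Under Assumption 1, a learner with delay $D$ satisfies $\mathbb E[-\langle P_t,c_t\rangle\mid\mathcal F_{t-j}]\le\mathbb E[\phi_{D\wedge j}]$ for all $t,j\ge1$.*

*Proof.* The distribution $Q_{t,k}$ is $\mathcal F_{t-(k\wedge j)}$-measurable, so $\mathbb E[-\langle Q_{t,k},c_t\rangle\mid\mathcal F_{t-(k\wedge j)}]\le\phi_{k\wedge j}$. Condition on the smaller $\sigma$-algebra $\mathcal F_{t-j}$ and average over $k$. ∎

**Theorem 4** (Conversion with random delay). *Suppose that Assumption 1 holds and that the online learner has delay $D$. Fix $d\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\mathcal A$,*

$$\mathrm{Gen}(\mathcal A,S_n)\le\frac{\mathrm{Regret}_n(P^*)}{n}+\mathbb E[\phi_{D\wedge d}]+\sqrt{\frac{2\min\{d,\,1+4T_d\}\log(1/\delta)}{n}}.$$

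Taking $D\equiv d$ gives Theorem 1 with $d$ replaced by $\min\{d,1+4T_d\}$. The proof relies on the next lemma, which is our main tool. It concerns adapted, non-negative, integrable variables $Y_1,\dots,Y_n$ such that

$$\mathbb E[Y_t\mid\mathcal F_{t-k}]\le u_k\qquad\text{for all }1\le t\le n\text{ and all }k\ge1, \tag{3}$$

where $(u_k)$ is non-increasing.

**Lemma 5.** *Assume (3). Let $p\in(0,1)$, and let $U>0$ satisfy $U\ge\sum_{k\ge1}p(1-p)^{k-1}u_k$. Then*

$$\mathbb E\left[\prod_{t=1}^n\Big(1-p+\frac{pY_t}{U}\Big)\right]\le1 .$$

*Proof.* Let $m=\inf_ku_k$. Letting $k\to\infty$ in (3) gives $\mathbb E[Y_t]\le m$. If $m=0$, all $Y_t$ vanish and the claim is clear, so assume $m>0$. Put $Y_t=m$ for $t>n$. For $0\le t\le n$, define

$$B_t=\prod_{s=1}^t\Big(1-p+\frac{pY_s}{U}\Big),\qquad H_t=\frac1U\sum_{k\ge1}p(1-p)^{k-1}\,\mathbb E[Y_{t+k}\mid\mathcal F_t].$$

Then $0\le H_t\le1$ and $H_0\le m/U=H_n$. Separating the term $k=1$ gives

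$$H_{t-1}=\mathbb E\big[(1-p)H_t+pY_t/U\mid\mathcal F_{t-1}\big].$$

Since $Y_t\ge0$ and $H_t\le1$,

$$B_tH_t=B_{t-1}\Big((1-p)H_t+\frac{pY_tH_t}{U}\Big)\le B_{t-1}\Big((1-p)H_t+\frac{pY_t}{U}\Big). \tag{4}$$

Thus $B_tH_t$ is a supermartingale, and $(m/U)\,\mathbb E[B_n]=\mathbb E[B_nH_n]\le H_0\le m/U$. ∎

**Lemma 6.** *Assume (3) and $Y_t\in[0,1]$. Let $\eta>0$ and $U=\mathbb E[u_{G_\eta}]$. Then*

$$\mathbb E\big[e^{\eta\sum_tY_t}\big]\le(1-U+Ue^\eta)^n\qquad\text{and}\qquad \mathbb E\big[e^{\eta\sum_tY_t}\big]\le e^{n(\eta U+\eta^2/8)}.$$

*Proof.* Both bounds are trivial if $U=0$ or $U\ge1$. Otherwise set $\theta=e^\eta-1$ and $p=\theta U/(1+\theta U)$, so that $p\le1-e^{-\eta}$. A geometric variable with success probability $p$ is then stochastically larger than $G_\eta$. As $(u_k)$ is non-increasing, $\sum_kp(1-p)^{k-1}u_k\le U$. By convexity,

$$e^{\eta Y_t}\le1+\theta Y_t=(1+\theta U)(1-p+pY_t/U).$$

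Lemma 5 gives the first bound. Hoeffding's lemma for a Bernoulli variable of mean $U$ gives the second. ∎

*Proof of Theorem 4.* Let $X_t=-\langle P_t,c_t\rangle\in[-1,1]$ and $\psi_k=\mathbb E[\phi_{D\wedge k}]$. By Lemma 3, the variables $Y_t=(1+X_t)/2$ satisfy (3) with $u_k=(1+\psi_k)/2$. Since $\phi_{D\wedge k}=\max\{\phi_D,\phi_k\}$, we have $\psi_k\le\psi_d+(\phi_k-\phi_d)_+$. For $\lambda>0$, Lemma 6 with $\eta=2\lambda$ and (1) give

$$\frac1n\log\mathbb E\big[e^{\lambda nM_n}\big]\le\lambda\,\mathbb E[\psi_{G_{2\lambda}}]+\frac{\lambda^2}{2}\le\lambda\psi_d+\frac{\lambda^2(1+4T_d)}{2}.$$

The usual blocking bound (Lemma 17 in Appendix B) gives the same inequality with $d$ in place of $1+4T_d$. Apply Chernoff's bound to the better of the two, and substitute in (2). ∎

## 4 Optimal generalization bounds for non-i.i.d. data

From now on, $P_1\in\Delta_{\mathcal W}$ is a prior that does not depend on the data.

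### 4.1 Multiplicative weights without delay

A learner that never removes mass too quickly has a geometric delay.

**Lemma 7.** *Let $\gamma>0$. If an online learner satisfies $P_t\ge e^{-\gamma}P_{t-1}$ as measures for all $t\ge2$, then it has delay $G_\gamma$.*

*Proof.* Set $P_t=P_1$ for $t\le0$, and let $Q_t=(P_t-e^{-\gamma}P_{t-1})/(1-e^{-\gamma})$. This is an $\mathcal F_{t-1}$-measurable probability distribution. Unrolling the recursion gives $P_t=\sum_{k\ge1}(1-e^{-\gamma})e^{-\gamma(k-1)}Q_{t-k+1}$. ∎

The exponentially weighted average (EWA) algorithm uses the update $\mathrm dP_{t+1}/\mathrm dP_t=e^{-\eta c_t}/\langle P_t,e^{-\eta c_t}\rangle$, which is at least $e^{-2\eta}$. It therefore has delay $G_{2\eta}$, while keeping its ordinary regret bound (Appendix B). By (1), $\mathbb E[\phi_{G_{2\eta}\wedge d}]\le\phi_d+2\eta T_d$. Theorem 4 now gives the following.

**Corollary 8.** *Under Assumption 1, fix $d\ge1$ and $\eta>0$. With probability at least $1-\delta$, for all $\mathcal A$,*

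$$\mathrm{Gen}(\mathcal A,S_n)\le\frac{\mathcal D_{\rm KL}(P^*\|P_1)}{\eta n}+\frac{\eta(1+4T_d)}{2}+\phi_d+\sqrt{\frac{2(1+4T_d)\log(1/\delta)}{n}}.$$

After rescaling $\eta$, the bound that Theorem 1 gives for delayed EWA has this form with $d$ in both places where $1+4T_d$ appears.

### 4.2 PAC-Bayesian bounds

For the relative entropy we can also apply Lemma 6 to each hypothesis separately. This removes the need to tune $d$ and $\eta$, and it gives a bound that adapts to small training errors.

**Theorem 9** (Upper bound). *Under Assumption 1, each of the following holds with probability at least $1-\delta$, simultaneously for all $\mathcal A$.*

*(a) With $K=\mathcal D_{\rm KL}(P^*\|P_1)+\log(2/\delta)$,*

$$\mathrm{Gen}(\mathcal A,S_n)\le\inf_{d\ge1}\left\{\phi_d+\sqrt{\frac{(1+8T_d)K}{n}}\right\}\le\inf_{d\ge1}\left\{\phi_d+\sqrt{\frac{8V_dK}{n}}\right\}.$$

*(b) For any fixed $\eta>0$,*

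$$\langle P^*,\mathcal L\rangle\le\bar\phi(\eta)+\frac{1-\exp\Big(-\eta\langle P^*,\widehat{\mathcal L}\rangle-\frac{\mathcal D_{\rm KL}(P^*\|P_1)+\log(1/\delta)}{n}\Big)}{1-e^{-\eta}}.$$

Part (b) is the i.i.d. bound of Catoni (2007), at the full sample size $n$, plus the single term $\bar\phi(\eta)$. The proof is in Appendix A.1.

### 4.3 Matching lower bounds

For $N$ hypotheses and a uniform prior, Theorem 9(a) applies with $K\le\log(2N/\delta)$. The next result shows that it cannot be improved by more than a universal constant, whatever the coefficients are.

**Theorem 10** (Lower bound). *Let $(\phi_k)$ be any non-increasing sequence in $[0,1]$. Let $n,N\ge1$ and $\delta\in(0,1/2]$ satisfy $26\le\log(N/\delta)\le n$. There is a learning problem with $N$ hypotheses that satisfies Assumption 1 and on which, with probability greater than $\delta$, every empirical risk minimizer $\mathcal A$ has*

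$$\mathrm{Gen}(\mathcal A,S_n)\ge\frac1{1400}\,\inf_{d\ge1}\left\{\phi_d+\sqrt{\frac{V_d\log(N/\delta)}{n}}\right\}.$$

We have not optimized the constants. For log-convex sequences, a single process attains the largest possible growth rate of the exponential moments exactly.

**Proposition 11** (Extremal process). *Let $(u_k)_{k\ge0}$ be non-increasing and log-convex, with $u_0=1$ and limit $m>0$. There is a stationary $\{0,1\}$-valued process $(Y_t^\circ)$ with mean $m$ that satisfies (3) and has the following property. For all $n\ge1$, all $\eta>0$ and all $[0,1]$-valued $(Y_t)$ satisfying (3),*

$$\mathbb E\big[e^{\eta\sum_{t\le n}Y_t}\big]\le\frac1m\,\mathbb E\big[e^{\eta\sum_{t\le n}Y^\circ_t}\big].$$

The two results are proved in Appendices A.4 and A.2, respectively.

### 4.4 Rates for geometric and algebraic mixing

**Corollary 12.** *On the event of Theorem 9(a), write $x=K/n$ and suppose that $x\le1$. If $\phi_k\le Ce^{-k/\tau}$, then*

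$$\mathrm{Gen}(\mathcal A,S_n)\le\sqrt{(1+8C\tau)\,x}.$$

*If $\phi_k\le Ck^{-r}$, then*

$$\mathrm{Gen}(\mathcal A,S_n)\le\begin{cases}\sqrt{\big(1+\frac{8Cr}{r-1}\big)x}, & r>1,\\[1mm] Cx+\sqrt{\big(1+8C\log(e/x)\big)x}, & r=1,\\[1mm] \Big(C+\sqrt{1+\frac{8C}{1-r}}\Big)\,x^{r/(1+r)}, & 0<r<1.\end{cases}$$

*Proof.* Use $T_d\le\sum_{1\le k<d}\phi_k$ and compare the sum with an integral. In the two summable cases, let $d\to\infty$. For $r=1$, take $d=\lceil1/x\rceil$. For $r<1$, take $d=\lceil x^{-1/(1+r)}\rceil$. ∎

More generally, Theorems 9 and 10 show that Assumption 1 guarantees the i.i.d. rate $\sqrt{K/n}$ if and only if $\sum_k\phi_k<\infty$.

## 5 Generalization bounds under two-sided mixing

Uniformly mixing processes satisfy a symmetric form of Assumption 1.

**Assumption 2.** Assumption 1 holds with $\big|\mathbb E[\mathcal L(w)-\ell(w,Z_t)\mid\mathcal F_{t-k}]\big|$ on the left-hand side.

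Let $J_d$ be the random variable on $\{1,\dots,d\}$ with $\mathbb P(J_d>k)=\phi_k$ for $0\le k<d$. Then $V_d=\mathbb E[J_d]$. Under Assumption 2, this quantity is replaced by

$$\widetilde V_d=\big(\mathbb E\sqrt{J_d}\big)^2=\Big(\sum_{k=0}^{d-1}\phi_k\big(\sqrt{k+1}-\sqrt k\big)\Big)^2\le V_d .$$

**Theorem 13.** *Under Assumption 2, with probability at least $1-\delta$, for all $\mathcal A$ and with $K$ as in Theorem 9,*

$$\mathrm{Gen}(\mathcal A,S_n)\le\inf_{d\ge1}\Big\{\phi_d+10\sqrt{\widetilde V_dK/n}\Big\}.$$

*Conversely, Theorem 10 remains true with Assumption 2 in place of Assumption 1 and $\widetilde V_d$ in place of $V_d$.*

The upper bound follows from the next lemma, proved in Appendix A.3. It is a truncated variant of an inequality of Peligrad et al. (2007), and uses the telescoping decomposition of McLeish (1975). Our main addition in this section is the converse, proved in Appendix A.4.

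**Lemma 14.** *Let $(X_t)$ be adapted, with $|X_t|\le1$ and $|\mathbb E[X_t\mid\mathcal F_{t-k}]|\le\phi_k$ for all $t,k\ge1$. For all $d\ge1$ and $\eta>0$,*

$$\mathbb E\big[e^{\eta\sum_{t\le n}X_t}\big]\le\exp\Big(n\eta\phi_d+\tfrac{25}{2}n\eta^2\widetilde V_d\Big).$$

The table gives the orders of the three optimized bounds as $x=K/n\to0$. The last two columns are optimal under their respective assumptions.

| $\phi_k$ | Fixed delay | Assumption 1 | Assumption 2 |
|---|---|---|---|
| $e^{-k/\tau}$ | $\sqrt{x\log(1/x)}$ | $\sqrt x$ | $\sqrt x$ |
| $k^{-r}$, $r>1$ | $x^{r/(1+2r)}$ | $\sqrt x$ | $\sqrt x$ |
| $k^{-1}$ | $x^{1/3}$ | $\sqrt{x\log(1/x)}$ | $\sqrt x$ |
| $k^{-r}$, $\frac12<r<1$ | $x^{r/(1+2r)}$ | $x^{r/(1+r)}$ | $\sqrt x$ |
| $k^{-1/2}$ | $x^{1/4}$ | $x^{1/3}$ | $\sqrt x\log(1/x)$ |
| $k^{-r}$, $0<r<\frac12$ | $x^{r/(1+2r)}$ | $x^{r/(1+r)}$ | $x^r$ |

## 6 Conclusion

We have identified, up to universal constants, the worst-case PAC-Bayesian rate for every sequence of mixing coefficients, in both the one-sided and the two-sided case. We close by relating this to earlier work.

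The assumption and the use of delays are due to Abélès et al. (2025). Agarwal and Duchi (2013) and Chatterjee et al. (2024) analyze undelayed stable learners on mixing data with Lipschitz losses. They compare predictions at one fixed lag, and the EWA bound of Chatterjee et al. retains logarithmic factors in $n$. Lemma 7 uses all lags at once. The multiplicative stability behind it also underlies the lazy expert algorithm of Geulen et al. (2010).

For a single hypothesis and two-sided conditions, the rate $n^{-1/2}$ is classical when the coefficients are summable (Rio, 2000; Dedecker and Prieur, 2005). Peligrad et al. (2007) reach $r>1/2$, and Peligrad and Utev (2005) prove that the corresponding $L^2$ condition is optimal. These inequalities require absolute values of conditional expectations. Theorem 10 shows that for $r\le1$ the two-sided rates are false under Assumption 1.

The exponent $r/(1+r)$ has appeared in other models. Deb and Mukherjee (2024) obtain it for expected suprema under $\beta$-mixing, and Banerjee and Alquier (2026) obtain it for regenerative processes with heavy-tailed cycles. Theorem 9 attains it with logarithmic dependence on $1/\delta$ and without regenerative structure.

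Lemma 5 draws on several known ideas. The product $B_n$ is a betting wealth, as in Waudby-Smith and Ramdas (2024). The discounted forecast $H_t$ is the resolvent used in martingale approximation (Maxwell and Woodroofe, 2000). Expanding $B_n$ averages product moments over a random set of times, as in Impagliazzo and Kabanets (2010). Saks et al. (2026) use the gaps in such a set to recover concentration bounds for Markov chains. Proposition 11 is an analogue of the two-state comparison of León and Perron (2004) for reversible chains.

Theorem 4 applies to every delayed learner, but we reduce the regret term only for learners covered by Lemma 7. Whether a similar gain is possible for follow-the-regularized-leader with an arbitrary strongly convex regularizer remains open.

## Appendix A: Omitted proofs

### A.1 Proof of Theorem 9

We use the following version of the tail-integration argument of McAllester (2003).

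**Lemma 15.** *Let $v_d\ge1$. Suppose that $\mathbb E[e^{\eta ng(w)}]\le e^{n(\eta\phi_d+\eta^2v_d/8)}$ for all $w$, $d$ and $\eta>0$. With probability at least $1-\delta$, for all $\mathcal A$,*

$$\mathrm{Gen}(\mathcal A,S_n)\le\inf_d\big\{\phi_d+\sqrt{v_dK/n}\big\},\qquad K=\mathcal D_{\rm KL}(P^*\|P_1)+\log(2/\delta).$$

*Proof.* For $s\ge0$, let $\varepsilon(s)=\inf_d\{\phi_d+\sqrt{v_ds/n}\}$. This function is non-decreasing, concave and at least $\sqrt{s/n}$. It is also upper semicontinuous, hence right-continuous. So $\Lambda(w)=\min\{s\ge0:g(w)\le\varepsilon(s)\}$ exists and is at most $n$.

Chernoff's bound gives $\mathbb P\big(g(w)>\phi_d+\sqrt{v_ds/n}\big)\le e^{-2s}$ for every $d$. These thresholds are deterministic, so passing to their infimum gives

$$\mathbb P(\Lambda(w)>s)=\mathbb P(g(w)>\varepsilon(s))\le e^{-2s}.$$

It follows that $\mathbb E[e^{\Lambda(w)}]\le1+\int_0^\infty e^{-s}\,\mathrm ds=2$. By change of measure (Appendix B), with probability at least $1-\delta$ we have $\langle P^*,\Lambda\rangle\le K$ for all $P^*$. Jensen's inequality then gives $\langle P^*,g\rangle\le\langle P^*,\varepsilon(\Lambda)\rangle\le\varepsilon(K)$. ∎

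Fix $w$. The variables $Y_t=1-\ell(w,Z_t)$ satisfy (3) with $u_k=1-\mathcal L(w)+\phi_k$. The second bound of Lemma 6 and (1) give

$$\mathbb E\big[e^{\eta ng(w)}\big]\le e^{n(\eta\bar\phi(\eta)+\eta^2/8)}\le e^{n(\eta\phi_d+\eta^2(1+8T_d)/8)}. \tag{5}$$

Part (a) follows from Lemma 15.

For part (b), let $h(a)=-\log\big(1-(1-e^{-\eta})(a-\bar\phi(\eta))\big)$, which is finite and convex on $[0,1]$. The first bound of Lemma 6 can be rewritten as

$$\mathbb E\big[\exp\big(nh(\mathcal L(w))-\eta n\widehat{\mathcal L}(w)\big)\big]\le1 .$$

Change of measure and Jensen's inequality give, with probability at least $1-\delta$ and for all $P^*$,

$$h(\langle P^*,\mathcal L\rangle)\le\eta\langle P^*,\widehat{\mathcal L}\rangle+\frac{\mathcal D_{\rm KL}(P^*\|P_1)+\log(1/\delta)}{n}.$$

Solving for $\langle P^*,\mathcal L\rangle$ completes the proof. ∎

### A.2 Proof of Proposition 11

Log-convex sequences of this kind are renewal sequences (Kaluza, 1928). We realize them by a discrete version of the random cutouts of Mandelbrot (1972).

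The ratios $u_{j+1}/u_j$ are non-decreasing and tend to one. We can therefore take i.i.d. variables $(R_s)_{s\in\mathbb Z}$ on $\{0,1,\dots\}$ with $\mathbb P(R_s\le j)=u_{j+1}/u_j$. Define

$$Y_t^\circ=\prod_{j\ge0}\mathbf 1\{R_{t-j}\le j\},\qquad \mathcal G_t=\sigma(R_s:s\le t).$$

This process is stationary with mean $m$. By independence, $\mathbb E[Y_t^\circ\mid\mathcal G_{t-k}]=u_k\prod_{j\ge k}\mathbf 1\{R_{t-j}\le j\}$. Hence

$$u_kY^\circ_{t-k}\le\mathbb E[Y_t^\circ\mid\mathcal G_{t-k}]\le u_k. \tag{6}$$

In particular, (3) holds for the natural filtration, and $\mathbb E[Y_0^\circ Y_k^\circ]=mu_k$.

Given $\eta>0$, choose $p\in(0,1)$ with $\sum_{k\ge1}(1-p)^ku_k=1/(e^\eta-1)$. This is possible because the sum decreases continuously from $\infty$ to $0$. Let $U=\sum_kp(1-p)^{k-1}u_k\le1$. For $y\in[0,1]$,

$$1-p+py/U=(1-p)\big(1+(e^\eta-1)y\big)\ge(1-p)e^{\eta y},$$

with equality for $y\in\{0,1\}$. Lemma 5 therefore gives $\mathbb E[e^{\eta\sum_tY_t}]\le(1-p)^{-n}$.

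Now define $B_t$ and $H_t$ as in the proof of Lemma 5, but from $(\mathcal G_t)$ and the whole process $Y^\circ$, unmodified after time $n$. By (6), $H_t\le1$, with equality whenever $Y_t^\circ=1$. So (4) is an equality and $B_tH_t$ is a martingale. Thus

$$(1-p)^n\,\mathbb E\big[e^{\eta\sum_tY_t^\circ}\big]=\mathbb E[B_n]\ge\mathbb E[B_nH_n]=\mathbb E[H_0]=m/U\ge m .$$

Combining the two estimates proves the claim. ∎

### A.3 Proof of Lemma 14 and of the upper bound in Theorem 13

Let $d_0=0$ and $d_i=2^{i-1}\wedge d$ for $i\ge1$. Let $I$ be the first index with $d_I=d$. For $0\le i<I$, set

$$X_t^{(i)}=\mathbb E[X_t\mid\mathcal F_{t-d_i}]-\mathbb E[X_t\mid\mathcal F_{t-d_{i+1}}],\qquad\sigma_i=\phi_{d_i}\sqrt{d_{i+1}} .$$

Then $X_t\le\phi_d+\sum_{i<I}X_t^{(i)}$. Given $\mathcal F_{t-d_{i+1}}$, the variable $X_t^{(i)}$ is centered and lies in an interval of length $2\phi_{d_i}$. Lemma 17 gives $\mathbb E[e^{\lambda\sum_tX_t^{(i)}}]\le e^{n\lambda^2\sigma_i^2/2}$ for all $\lambda>0$.

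Levels with $\sigma_i=0$ vanish. Let $\sigma=\sum_i\sigma_i$, and apply Hölder's inequality with exponents $\sigma/\sigma_i$ to the other levels. This yields

$$\mathbb E\big[e^{\eta\sum_tX_t}\big]\le e^{n\eta\phi_d+n\eta^2\sigma^2/2}.$$

For $i<I$ we have $\phi_{d_i}=\mathbb P(J_d>d_i)$ and $d_{i+1}\le2^i$. Moreover, $J_d>d_i$ implies $2^i\le2J_d$. Therefore

$$\sigma\le\mathbb E\Big[\sum_{i\ge0:\,2^i\le2J_d}2^{i/2}\Big]\le\frac{\sqrt2}{1-2^{-1/2}}\,\mathbb E\sqrt{J_d}\le5\sqrt{\widetilde V_d}.$$

This proves Lemma 14. The upper bound in Theorem 13 follows by taking $X_t=-c_t(w)$ and applying Lemma 15 with $v_d=100\widetilde V_d$. ∎

### A.4 Proof of Theorem 10 and of the converse in Theorem 13

In this section, let $y=\log(N/\delta)/26\ge1$ and $x=y/n\le1/26$. For a process $(Y_t)$, write $\Gamma_j=\sum_{t=1}^j(Y_t-\frac12)$. Both lower bounds use the following criterion.

**Lemma 16.** *Let $(Y_t)$ be stationary and $[0,1]$-valued, with mean $1/2$. Suppose that $Y_1,\dots,Y_n$ are all non-decreasing, or all non-increasing, functions of finitely many independent real variables. Let $v>0$, let $1\le d\le1/x$ be an integer, and put $\eta=\sqrt{x/v}$. If*

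$$\text{(i)}\quad\mathbb E[e^{\eta\Gamma_d}]\ge1+xd/48,\qquad\qquad\text{(ii)}\quad\mathbb E[e^{2\eta\Gamma_n}]\le e^{13y},$$

*then $\mathbb P\big(\Gamma_n/n\ge\sqrt{xv}/200\big)\ge2\delta/N$.*

*Proof.* Since $d\le1/x\le n$, we can split $\{1,\dots,n\}$ into $\lfloor n/d\rfloor\ge n/(2d)$ intervals of length $d$ and a remainder. By Harris's inequality (Appendix B), $\mathbb E[e^{\eta\Gamma_n}]$ is at least the product of the exponential moments of the pieces. The remainder contributes at least one, by Jensen's inequality. As $\log(1+z/48)\ge z/50$ on $[0,1]$, condition (i) gives $\mathbb E[e^{\eta\Gamma_n}]\ge e^{y/100}$.

The event in the statement is $E=\{\eta\Gamma_n\ge y/200\}$. The Cauchy–Schwarz inequality and (ii) give

$$e^{y/100}\le e^{y/200}+\sqrt{\mathbb P(E)\,e^{13y}}.$$

Hence $\mathbb P(E)\ge(y/200)^2e^{-13y}$. Since $y\ge1$ and $e^{13}>80000$, this is at least $2e^{-26y}=2\delta/N$. ∎

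**The one-sided construction.** Let $d$ be the largest integer with $xd^2\le V_d$. It exists and satisfies $d\le1/x$, because $V_1=1$ and $V_d\le d$. Put $v=V_d$ and $J=J_d$, so that $\eta d\le1$. By maximality, $V_{d+1}<x(d+1)^2$. Monotonicity of $(\phi_k)$ then gives

$$\phi_d\le\frac{V_{d+1}}{d+1}\le\sqrt{xV_{d+1}}\le\sqrt{2xv}. \tag{7}$$

Define $a_k=\mathbb E[(1-k/J)_+]$ for $k\ge0$. This sequence is convex and non-increasing, and

$$a_0=1,\qquad a_k\le\phi_k,\qquad a_k=0\ \text{ for }k\ge d,\qquad\sum_{k\ge1}a_k=\frac{v-1}{2}.$$

Let $Y=Y^\circ$ be the process of Appendix A.2 for the log-convex sequence $u_k=2^{a_k-1}$. Its mean is $1/2$. Here $R_s\le d$ almost surely, so $Y_t$ is a non-increasing function of $R_{t-d+1},\dots,R_t$.

Since $u_k-\frac12\le a_k/2$, inequality (6) shows that the loss $1-Y_t$ satisfies Assumption 1 with coefficients $a_k/2\le\phi_k$. Apply (5) with the coefficients $a_k/2$ and the parameter $2\eta$. This gives

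$$\mathbb E[e^{2\eta\Gamma_n}]\le e^{n\eta^2(2v-1)/2}\le e^{y},$$

which proves (ii).

For (i), note that $\mathrm{Cov}(Y_0,Y_k)=(2^{a_k}-1)/4\ge a_k/6$. Since $J\le d$, we have $d-|k|\ge d(1-|k|/J)$, and so

$$\mathbb E[\Gamma_d^2]\ge\frac16\sum_{|k|<d}(d-|k|)\,a_{|k|}\ge\frac d6\,\mathbb E\sum_{|k|<J}\Big(1-\frac{|k|}{J}\Big)^2=\frac d6\,\mathbb E\Big[\frac{2J^2+1}{3J}\Big]\ge\frac{dv}{9}.$$

Now $|\eta\Gamma_d|\le1$, and $e^z\ge1+z+z^2/3$ for $z\ge-1$. Thus $\mathbb E[e^{\eta\Gamma_d}]\ge1+xd/27$, which proves (i).

**The two-sided construction.** Let $d=\lfloor1/x\rfloor\ge1/(2x)$, $v=\widetilde V_d$ and $J=J_d$. Since $\sqrt v\ge\sqrt d\,\mathbb P(J=d)\ge\sqrt d\,\phi_d$, we again have

$$\phi_d\le\sqrt{2xv}. \tag{8}$$

Let $(\xi_s)_{s\in\mathbb Z}$ be independent uniform signs. With $\operatorname{sgn}(0)=0$, define

$$X_t=\sum_{j=1}^d\mathbb P(J=j)\operatorname{sgn}(\xi_t+\dots+\xi_{t-j+1}),\qquad Y_t=\frac{1+X_t}{2}.$$

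The process $(Y_t)$ is stationary, has mean $1/2$, and is non-decreasing in the signs. The terms with $j\le k$ are centered and independent of $(\xi_s)_{s\le t-k}$. Therefore $|\mathbb E[X_t\mid\mathcal F_{t-k}]|\le\mathbb P(J>k)\le\phi_k$, and the loss $1-Y_t$ satisfies Assumption 2.

The coefficients $\mathbb P(J>k)$ vanish at $k=d$ and give the same value $\widetilde V_d=v$. Lemma 14 with these coefficients yields $\mathbb E[e^{2\eta\Gamma_n}]=\mathbb E[e^{\eta\sum_tX_t}]\le e^{25y/2}$, which proves (ii).

For (i), let $\Xi=\sum_{s=2-d}^d\xi_s$, so that $\mathbb E[\Xi^2]\le2d$. A sum of $j$ independent signs has second moment $j$ and fourth moment at most $3j^2$. By Hölder's inequality, its first absolute moment is at least $\sqrt{j/3}$. Hence

$$\mathbb E[\Gamma_d\,\Xi]=\frac d2\sum_{j=1}^d\mathbb P(J=j)\,\mathbb E|\xi_1+\dots+\xi_j|\ge\frac d2\sqrt{\frac v3}.$$

The Cauchy–Schwarz inequality gives $\mathbb E[\Gamma_d^2]\ge dv/24$. As $\Gamma_d$ is symmetric, $\mathbb E[e^{\eta\Gamma_d}]=\mathbb E[\cosh(\eta\Gamma_d)]\ge1+xd/48$, which proves (i).

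**From one hypothesis to $N$.** In either case, take $N$ independent copies of the process. Let $Z_t=(Y_t^1,\dots,Y_t^N)$, $\mathcal W=\{1,\dots,N\}$ and $\ell(w,z)=1-z_w$. By independence, conditioning on the other copies changes nothing, so the relevant assumption still holds.

All hypotheses have test error $1/2$, so every empirical risk minimizer has generalization error $\max_wg(w)$. The gaps $g(w)$ are independent copies of $\Gamma_n/n$. By Lemma 16, their maximum is at least $\sqrt{xv}/200$ with probability at least

$$1-(1-2\delta/N)^N\ge1-e^{-2\delta}>\delta .$$

Finally, (7) or (8) gives

$$\phi_d+\sqrt{v\log(N/\delta)/n}\le(\sqrt2+\sqrt{26})\sqrt{xv}\le7\sqrt{xv}.$$

This proves both lower bounds with the constant $1/1400$. ∎

## Appendix B: Standard tools and results

**Regret of EWA** (see Lugosi and Neu, 2023, Appendix A.1). For costs with $|c_t|\le1$, EWA with prior $P_1$ and learning rate $\eta$ satisfies $\mathrm{Regret}_n(P^*)\le\mathcal D_{\rm KL}(P^*\|P_1)/\eta+\eta n/2$ for all $P^*$.

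**Hoeffding's lemma.** If $X$ lies in an interval of length $b$, then $\mathbb E[e^{\lambda(X-\mathbb EX)}]\le e^{\lambda^2b^2/8}$.

**Change of measure.** Let $f(w,S_n)$ be bounded and measurable, with $\mathbb E[e^{f(w,S_n)}]\le A$ for every $w$. With probability at least $1-\delta$, all $P$ satisfy $\langle P,f\rangle\le\mathcal D_{\rm KL}(P\|P_1)+\log(A/\delta)$. This follows from the Donsker–Varadhan inequality and Markov's inequality applied to $\langle P_1,e^f\rangle$.

**Harris's inequality.** Let $F_1,\dots,F_q$ be bounded non-negative functions of finitely many independent real variables. If they are all coordinatewise non-decreasing, or all non-increasing, then $\mathbb E[\prod_iF_i]\ge\prod_i\mathbb E[F_i]$.

**Lemma 17** (Blocking; cf. Yu, 1994; Abélès et al., 2025). *Let $(X_t)$ be adapted. Suppose that, given $\mathcal F_{t-d}$, the variable $X_t$ has mean at most $b$ and lies in an interval of length $2a$. Then, for $\lambda>0$,*

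$$\mathbb E\big[e^{\lambda\sum_{t\le n}(X_t-b)}\big]\le e^{n\lambda^2a^2d/2}.$$

*Proof.* Let $A_i$ be the sum of $X_t-b$ over the $n_i$ indices $t\le n$ congruent to $i$ modulo $d$. Successive conditioning and Hoeffding's lemma give $\mathbb E[e^{\lambda dA_i}]\le e^{n_i\lambda^2d^2a^2/2}$. By Hölder's inequality, $\mathbb E[e^{\lambda\sum_iA_i}]\le\prod_i\mathbb E[e^{\lambda dA_i}]^{1/d}$. The claim follows from $\sum_in_i=n$. ∎
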